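# Constraint Satisfaction for Repeated Graphical Games with Private Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equilibria of graphical games can be found by constraint satisfaction when players have private types, and also when play is repeated. We ask whether this remains possible when both hold. The answer turns on whether a player has enough actions to name her type in one move. If she does, a randomly sampled constraint satisfaction problem decides whether an approximate equilibrium exists. The decision problem is then complete for the promise version of the Arthur–Merlin class AM, and it is solvable in randomized polynomial time on trees. With one more type than actions, the problem becomes PSPACE-hard on graphs of bounded degree. In particular, with two actions per player, passing from two types to three raises the complexity from AM-complete to PSPACE-hard.

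**Categories and Subject Descriptors:** F.1.3 [Complexity Measures and Classes]; I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Theory, Algorithms

**Keywords:** graphical games, repeated games, incomplete information, interactive proofs

## 1. INTRODUCTION

In the graphical games of Kearns et al. [11], each player's payoff depends only on her neighborhood in a graph. Soni, Singh and Wellman [16] turn such a game into a constraint satisfaction problem, the *game-CSP*, with one variable per player. They do so for one-shot games with private types, and for infinitely repeated games with complete information under average payoffs. They do not treat repeated games with private types. In that case actions reveal information, and even approximate equilibria can fail to exist.

For repeated games of complete information, Littman and Stone [13] gave an efficient two-player algorithm, and Borgs et al. [2] proved PPAD-hardness for three players with discounting. Halpern et al. [8] recovered tractability, including for graphical games, when players are computationally bounded. For private payoffs, Shalev [14] and Koren [12] built on Hart [9] to reduce two-player equilibria to ones in which types are announced at the outset. Koren also showed that existence can fail. Forges and Salomon [6] gave a simpler characterization when punishments need not depend on the punished type, together with public good games that have no equilibrium. We know of no earlier classification of the complexity of deciding existence. Natural complete problems for promise-AM are themselves scarce; see Drucker [4], who gives one based on stochastic CSPs.

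Suppose every player has $d\ge2$ actions. We show that (1) with at most $d$ types per player, a sampled game-CSP decides whether an approximate equilibrium exists, (2) on trees this gives a randomized polynomial-time algorithm, (3) on bounded-degree graphs the problem is promise-AM-complete, even for the party game of [16] with two possible costs per player, and (4) with $d+1$ types it is PSPACE-hard.

Result (4) is the main one. The game has no evolving state, any finite amount of signaling is free, and each type can be announced in two moves. Nevertheless, incentives can force the announcements into an order that simulates an interactive proof.

We begin with the structure of equilibria, then treat games with few types, and finally add the extra type.

## 2. REPEATED GAMES OF INCOMPLETE INFORMATION

### 2.1 The Model

There are $n$ players with $d$ actions each. The neighborhood $\mathcal N^i$ contains $i$ and has size at most $k$. Player $i$ has a type set $T_i$ of size at most $m$. Types are drawn once, independently, from rational priors $p_i$ with full support, and each player learns only her own. Type $\theta$ of player $i$ has stage payoff $u_i^\theta(a)\in[-U,U]$, which depends only on the actions in $\mathcal N^i$. We extend payoffs linearly to distributions.

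As in [16], all actions are observed after each round. A strategy maps a player's type and the public history to a mixed action. Let $\gamma_i^N(\sigma\mid\theta)$ be the expected average payoff of type $\theta$ over the first $N$ rounds. The profile $\sigma$ is an *$\epsilon$-Bayes-Nash equilibrium* ($\epsilon$-BNE) if
$$\limsup_{N\to\infty}\big[\gamma_i^N(\sigma_i',\sigma_{-i}\mid\theta)-\gamma_i^N(\sigma\mid\theta)\big]\le\epsilon\qquad\text{for all }i,\theta,\sigma_i'.$$

For fixed $d,m,k$, the promise problem $\mathrm{BNE}(d,m,k)$ is as follows. The input is a game with rational payoffs in $[-1,1]$, a rational $\alpha\ge0$, and an integer $1/\epsilon$ in unary. We must distinguish games that have an $\alpha$-BNE from games that have no $(\alpha+\epsilon)$-BNE. Our hardness results use $\alpha=0$.

We write prAM and prNP for the promise versions of AM and NP.

### 2.2 Beliefs and Outcomes

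Fix a profile $\sigma$, and let $\operatorname{Lim}$ denote the limit along a fixed nonprincipal ultrafilter. It is linear and is at most $\limsup$.

Write $h^\ell$ for the history of the first $\ell$ rounds, and $\pi_i(\cdot\mid h)$ for the posterior on $t_i$ after $h$. Let $\mu_h(t)$ be the $\operatorname{Lim}$ of the expected empirical distribution of action profiles when types $t$ follow $\sigma$ after $h$.

For a horizon $L$, draw $t$, then $h^L$, and then an action profile $o\sim\mu_{h^L}(t)$. We call $o$ the *outcome*. Since $\mu_h(t)=\sum_a\sigma(a\mid t,h)\mu_{ha}(t)$, the law of $(t,h^\ell,o)$ is the same for all $L\ge\ell$. The limiting payoff of type $\theta$ is $\mathbb E[u_i^\theta(o)\mid t_i=\theta]$.

**Lemma 1**

*(a) Given a history $h$, the pairs (type, next action) are independent across players, and $\pi_i(\cdot\mid ha)$ depends only on $h$ and $a_i$. The law of $t_{-i}$ given $h$ does not depend on the type or strategy of $i$.*

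*(b) As $L\to\infty$, $\ \mathbb E\,\big\|\mu_{h^L}(t)-\mathbb E[\mu_{h^L}(t)\mid h^L]\big\|_1\to0$.*

**Proof** The probability of $(t,h)$ is a product with one factor per player. This gives (a).

The mutual information $I(t;h^N)$ is nondecreasing in $N$ and bounded, so $\sup_N I(t;h^N\mid h^L)\to0$. By Pinsker's inequality, the laws of $h^N$ given $(h^L,t)$ and given $h^L$ have expected total variation distance tending to zero, uniformly in $N$. This gives (b). □

### 2.3 Settlements and Plans

For a distribution $q$ on $T_i$, let
$$\nu_i(q)=\min_{\xi}\max_{a_i}\sum_\theta q_\theta\,u_i^\theta(a_i,\xi),$$
where $\xi$ ranges over independent mixed actions of the other members of $\mathcal N^i$. Define the compact convex set
$$X_i=\{x\in[-U,U]^{T_i}:\ q\cdot x\ge\nu_i(q)\text{ for all }q\}.$$

A *settlement* is a distribution $\mu$ on action profiles together with *caps* $x_i\in X_i$, such that $x_i^\theta\ge u_i^\theta(\mu)$ for all $i$ and $\theta$. A *plan* assigns a settlement $(\mu(t),x(t))$ to each type profile $t$. Its *regret* is
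$$\max_{i,\theta,s}\ \Big(\mathbb E[x_i^\theta(t)\mid t_i=s]-\mathbb E[u_i^\theta(\mu(t))\mid t_i=\theta]\Big).\tag{1}$$
Let $\operatorname{reg}(G)$ be the least regret of a plan for the game $G$.

The next three statements are an approximate, many-player form of the characterizations in [6, 12]. We prove them in the form that we need.

**Lemma 2** *From any history on, a settlement can be enforced by type-independent strategies. Type $\theta$ of player $i$ then earns $u_i^\theta(\mu)$ in the limit if everyone conforms, and at most $x_i^\theta$ by deviating alone.*

**Proof** The players follow a fixed sequence of profiles with limiting distribution $\mu$. If $i$ is the first to depart from it, her neighbors use Blackwell's strategy [1].

Let $Z$ be the sum of the vectors $(u_i^\theta(a)-x_i^\theta)_\theta$ over the rounds since the departure. When its positive part $Z^+$ is nonzero, the neighbors play a minimizer for $\nu_i(Z^+/\|Z^+\|_1)$. The next increment $y$ then satisfies $\mathbb E[Z^+\cdot y]\le0$. Since $\|(Z+y)^+\|_2\le\|Z^++y\|_2$, we have $\mathbb E\|Z^+\|_2^2\le4mU^2N$ at round $N$.

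Before the departure, $i$ earns at rate $u_i^\theta(\mu)\le x_i^\theta$. Her expected total is therefore at most $Nx_i^\theta+o(N)$. □

**Lemma 3** *Let $\sigma$ be an $\epsilon$-BNE, with any number of types. There is a plan of regret at most $\epsilon$ in which $\mu(t)$ is the law of $o$ given $t$.*

**Proof** Fix $i$ and $L$. For a history $h$ of length $L$ and positive probability, let $y^\theta(h)$ be the supremum of the limiting payoffs that type $\theta$ can obtain after $h$ against $\sigma_{-i}$. We use three deviations.

First, $i$ can best-respond in each round for the payoff $\sum_\theta q_\theta u_i^\theta$. By Lemma 1(a) this earns at least $\nu_i(q)$ per round. Hence $y(h)\in X_i$, and so $x^L(t):=\mathbb E[y(h^L)\mid t]$ lies in $X_i$.

Second, type $\theta$ can imitate type $s$ for $L$ rounds and then continue almost optimally. Hence $x^L$ makes the terms of (1) for player $i$ at most $\epsilon$.

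Third, after $h$ she can imitate a type drawn from $\pi_i(\cdot\mid h)$, so $y^\theta(h)\ge\mathbb E[u_i^\theta(o)\mid h]$. By Lemma 1(b), coordinate $\theta$ of $x^L(t)$ is at least $u_i^\theta(\mu(t))$ minus an error that vanishes as $L\to\infty$.

Take $x_i$ to be a limit point of the $x^L$. □

**Theorem 4** *If $m\le d$, then $G$ has an $\epsilon$-BNE if and only if $\operatorname{reg}(G)\le\epsilon$.*

**Proof** Lemma 3 gives one direction. For the other, fix a surjection from each player's actions onto her types. The players announce their types in the first round, and then enforce the settlement that an optimal plan assigns to the announcements. By Lemma 2, (1) bounds the gain from any deviation. □

## 3. GAMES WITH FEW TYPES

### 3.1 The Sampled Game-CSP

Assume $m\le d$ and $U=1$. A plan has exponentially many entries. We keep a random sample of them, a device also used in mechanism design [3].

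Let $M=\sum_i|T_i|$. Define a distribution $\tilde p$ by choosing a pair $(i,s)$ uniformly, setting $t_i=s$, and drawing the other types from their priors. The weights $w_{is}(t)=p(t\mid t_i=s)/\tilde p(t)$ lie in $[0,M]$ and are computable in polynomial time. For a settlement $\phi=(\mu,x)$, put
$$\Gamma_{i\theta s}(t,\phi)=w_{is}(t)\,x_i^\theta-w_{i\theta}(t)\,u_i^\theta(\mu)\in[-2M,2M].$$
The terms of (1) are the expectations of these quantities under $\tilde p$.

Draw $t^1,\dots,t^Q$ independently from $\tilde p$, and let
$$\widehat{\operatorname{reg}}=\min_{\phi^1,\dots,\phi^Q}\ \max_{i,\theta,s}\ \frac1Q\sum_{j=1}^Q\Gamma_{i\theta s}(t^j,\phi^j).\tag{2}$$

**Lemma 5** *For some $Q=O(M^2\epsilon^{-2}\log 2M)$, we have $|\widehat{\operatorname{reg}}-\operatorname{reg}(G)|\le\epsilon/4$ with probability at least $0.9$.*

**Proof** For the upper bound, take $\phi^j$ from an optimal plan. Apply Hoeffding's inequality and a union bound over the at most $M^2$ triples.

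For the lower bound, note that plans form a compact convex set. By the minimax theorem, some convex combination $\bar\Gamma$ of the functions $\Gamma_{i\theta s}$ satisfies
$$\mathbb E_{t\sim\tilde p}\min_\phi\bar\Gamma(t,\phi)=\operatorname{reg}(G).$$
This combination does not depend on the sample, and $\widehat{\operatorname{reg}}\ge\frac1Q\sum_j\min_\phi\bar\Gamma(t^j,\phi)$. Apply Hoeffding's inequality again. □

Let $\eta=\epsilon/(12M)$. We replace $X_i$ by a polytope $X_i'$ with $X_i\subseteq X_i'\subseteq[-1,1]^{T_i}$. For each $q$ in an $\eta/4$-net in the $\ell_1$ norm, impose $q\cdot x\ge\tilde\nu_i(q)$, where $\tilde\nu_i(q)\in[\nu_i(q)-\eta/4,\nu_i(q)]$ is found by grid search. This takes polynomial time because $d,m,k$ are fixed.

The homogeneous extension of $\nu_i$ is 1-Lipschitz in $\ell_1$. So adding $\eta$ to each coordinate of $x\in X_i'$ gives all the inequalities $q\cdot x\ge\nu_i(q)$, and truncating coordinates at 1 preserves them. Thus
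$$x\in X_i'\ \Longrightarrow\ \min(x+\eta,1)\in X_i.\tag{3}$$

The *sampled game-CSP* has one variable per player. A value for $i$ lists, for each $j\le Q$, a cycle of $B=O(\eta^{-2}\log2M)$ action profiles of $\mathcal N^i$ and a vector $x_i^j$ of multiples of $\eta$. Values have polynomial length. There are two kinds of constraints.

- **Unary constraints.** Each $x_i^j$ lies in $X_i'$ and is, for every type, at least the average payoff on cycle $j$. The averages in (2) that belong to $i$ are at most $\alpha+\epsilon/2$.
- **Binary constraints.** Adjacent players list the same actions for the players in both of their neighborhoods.

### 3.2 Solving the Sampled Game-CSP

**Theorem 6** *Let $m\le d$. With probability at least $0.9$, the sampled game-CSP is satisfiable if $G$ has an $\alpha$-BNE, and unsatisfiable if $G$ has no $(\alpha+\epsilon)$-BNE. Hence $\mathrm{BNE}(d,m,k)\in\mathrm{prAM}$. On trees, $\operatorname{reg}(G)$ can be estimated within $\epsilon$ in randomized time polynomial in the size of $G$ and $1/\epsilon$.*

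**Proof** Assume the event of Lemma 5, and suppose an $\alpha$-BNE exists. Then $\widehat{\operatorname{reg}}\le\alpha+\epsilon/4$. By Hoeffding's inequality, each $\mu^j$ can be replaced by a cycle of length $B$ that preserves all $M$ payoffs within $\eta$. Raise each cap by $\eta$, round it up to the grid, and truncate at 1. The averages in (2) rise by at most $3M\eta=\epsilon/4$, so we have a solution.

Conversely, the binary constraints join the local cycles of a solution into global ones. By (3), $\widehat{\operatorname{reg}}\le\alpha+\epsilon/2+M\eta$. Thus $\operatorname{reg}(G)\le\alpha+\epsilon$, and Theorem 4 applies.

In the AM protocol, Arthur sends the sample and Merlin returns a solution.

On a tree, replace each cycle by a distribution on the profiles of $\mathcal N^i$ and drop the grid. Require adjacent players to agree on the joint marginal of their two actions. As in [10], such distributions extend to a global one, by sampling outward from a root. Minimizing the largest average in (2) is now a linear program of polynomial size. By (3), its value is within $M\eta$ of $\widehat{\operatorname{reg}}$. □

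### 3.3 Rivals

Both hardness proofs use the following gadget. It rests on the source of nonexistence in [6, 12], the temptation to imitate a type that never yields. From now on, action 1 means *attend*, and the other $d-1$ actions are copies of action 0.

Let $g(a)\in[0,1]$ be a *bonus* that depends on other players' actions and that they can make zero. Let $c\in[0,1]$ be a *demand*, and let $0<\lambda\le1/10$. Two *rivals* have payoffs
$$a_1(b_1+g-4a_2)\qquad\text{and}\qquad a_2(b_2+g-4a_1).$$
Each rival is *tough* ($b_i=1/\lambda$) with probability $\lambda$, and *mild* ($b_i=c$) otherwise.

In the *standard arrangement*, the rivals report their types in the first round. If both report mild, each attends alone half the time. Otherwise exactly those who reported tough attend, and the bonus is zero. The cap of a type with parameter $b$ is the maximum of its payoff, $0$, and $b-4$. These caps lie in $X_i$, since the other rival can attend while the bonus is zero.

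**Lemma 7** *Consider any game that contains a pair of rivals.*

*(a) In every $\lambda^2$-BNE, $\mathbb E\,g(o)\ge c-90\lambda$.*

*(b) In the standard arrangement, suppose that after two mild reports the bonus has mean $c$ and is independent of which rival attends. Then neither rival gains by deviating.*

**Proof** (a) A tough rival can secure $1/\lambda-4$, and she earns at most $1/\lambda+1$ when she attends. So she is absent in $o$ with probability at most $6\lambda$. Let $E$ be the event that rival 1 is tough and rival 2 is mild. Then $\Pr(o_1=0\mid E)\le7\lambda$.

Take the plan of Lemma 3. Write $v_i$ for the mild payoff function of rival $i$, and $y_i$ for her mild cap. We have $y_i\ge\max(0,v_i(\mu))$, because staying away earns 0.

The term of (1) for rival 2 with $\theta$ and $s$ both mild has a nonnegative integrand. It therefore gives $\mathbb E[v_2(o)\mid E]\ge-\lambda$. Since $v_2\le2(1-o_1)-2o_1o_2$, we get $\mathbb E[o_1o_2\mid E]\le8\lambda$. Since $v_1\ge c-(1-o_1)-4o_1o_2$, it follows that
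$$\mathbb E[y_1\mid E]\ge c-39\lambda.$$

Let $E'$ be the event that both rivals are mild. The term of (1) for a mild rival 1 who reports tough gives
$$(1-\lambda)(c-39\lambda)\le(1-\lambda)\,\mathbb E[v_1(o)\mid E']+2\lambda+\lambda^2.$$
So $\mathbb E[v_1(o)\mid E']\ge c-42\lambda$, and the same holds for rival 2. Finally, $v_1+v_2\le c+g$ at every profile. Hence $\mathbb E[g\mid E']\ge c-84\lambda$. As $\Pr(E')\ge1-2\lambda$, the claim follows.

(b) A mild rival earns $(1-\lambda)c$, and her expected cap is $(1-\lambda)c$ under either report. A tough rival earns $1/\lambda$ against a mild one and $1/\lambda-4$ against a tough one. Under either report, her caps are at most these amounts. □

### 3.4 The Party Game

In a party game, a player who stays away earns 0. A player who attends earns a weighted sum of her neighbors' attendance, minus a private cost. Weights need not be symmetric.

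**Theorem 8** *For $2\le m\le d$ and $k\ge6$, $\mathrm{BNE}(d,m,k)$ is prAM-complete. Hardness holds for party games with at most two possible costs per player.*

**Proof** Membership is Theorem 6. For hardness, recall that AM protocols can be given perfect completeness [7]. By the Cook–Levin reduction, it is then prAM-hard to distinguish two kinds of 3-CNF formula $\psi(r,z)$: those satisfiable in $z$ for every $r$, and those satisfiable for at most half of all $r$. Adding copies of variables to $z$, linked by cycles of implications, we may assume that each variable occurs at most three times.

The game has the following players.

- Each variable in $z$ has a player with payoff zero.
- Each variable $r_j$ has a player with a uniform type $r_j\in\{0,1\}$, who earns $2r_j-1$ by attending.
- Each literal of each clause has a *witness*. By attending she earns the value of her literal, minus 1, minus the number of other attending witnesses of that clause.
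- Each clause has a pair of rivals with demand $1/3$. Their bonus is one third of the number of attending witnesses of the clause.

This is a party game of degree at most 5. Set $\lambda=1/(1000n)$.

Suppose that $\psi$ is satisfiable for every $r$. Given the reports, the variable players play a satisfying assignment that extends the reported $r$. In each clause with two mild reports, one witness of a true literal attends. No other witness attends. The rivals follow the standard arrangement, so Lemma 7(b) applies to them. Every other type receives its largest possible payoff when truthful, and we use that payoff as its cap. This plan has regret zero, so an exact BNE exists.

Now take any $\lambda^2$-BNE. In the outcome, the player for $r_j$ differs from her type with probability at most $\lambda^2$. A witness can secure 0, so her payoff is negative with probability at most $\lambda^2$. When no witness of a clause has negative payoff, its bonus is at most $1/3$, and is zero if the clause is false. By Lemma 7(a), each clause is false with probability at most $270\lambda+9\lambda^2$.

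By a union bound, with probability more than $1/2$ the outcome satisfies $\psi$ and extends the true $r$. So $\psi$ is not of the second kind. Multiplying payoffs by $\lambda/2$ puts them in $[-1,1]$ and gives $\epsilon=\lambda^3/2$. □

It follows that a deterministic polynomial-time reduction to a CSP, or to any problem in NP, exists if and only if $\mathrm{prAM}=\mathrm{prNP}$.

## 4. GAMES WITH ONE EXTRA TYPE

A player with $d+1$ types needs two rounds to announce her type. It is known that information disclosed during a protocol can undermine incentives [5]. We use this effect to control the order of disclosure. Before such a player can finish speaking, one of her types must be ruled out, and the choice of that type will act as a commitment to a bit.

Throughout this section $d$ is fixed, and constants in $O(\cdot)$ depend only on $d$.

### 4.1 Interactive Proofs with Skipped Stages

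Let $V(z_1,r_1,\dots,z_D,r_D)$ be a Boolean circuit. A prover chooses each bit $z_j$ after seeing the earlier bits, and each $r_j$ is a fresh fair coin. The *value* of $V$ is the largest acceptance probability that a prover can achieve. By Shamir's theorem [15], whose protocol has public coins and perfect completeness, it is PSPACE-hard to distinguish value 1 from value at most $1/4$.

We spread this interaction over $J=8D(d+1)2^d$ stages. Stage $j$ has bits $z_j$, $r_j$ and $e_j$, and it *counts* if $e_j=1$. The circuit $V'$ applies $V$ to the first $D$ stages that count, and accepts if there are fewer than $D$. We give $V'$ fan-in and fan-out at most two.

The $e_j$ will be independent with mean $1/((d+1)2^d)$. By Chebyshev's inequality, fewer than $D$ stages count with probability at most $1/4$. Hence, if $V$ has value at most $1/4$, no prover makes $V'$ accept with probability above $1/2$, even one who knows all the $e_j$ in advance.

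### 4.2 The Induced Game

**Informants.** Stage $j$ has the following *informants*, all with uniform priors:

- a *selector* $S_j$ with types $\{0,\dots,d\}$;
- a *coin* $R_j$ with types $\{0,1\}$;
- *checkers* $C_{j,0},\dots,C_{j,d-1}$ with types $\{0,1\}$.

The only *successor* of $S_j$ is $R_j$. The successors of $R_j$ are the checkers of stage $j$ and, if $j<J$, the coin $R_{j+1}$.

**Players with payoff zero.** Each informant $i$ has a *partner*, and is *active* when both she and her partner attend. She also has a *register*: a group of $\lceil\log_2|T_i|\rceil$ players whose actions are decoded, surjectively, as a value $\hat t_i\in T_i$.

There is also a player for each bit $z_j$ and for each gate of $V'$. The circuit reads $r_j$ from the register of $R_j$. It sets $e_j=1$ when the register of $S_j$ shows $d$ and the registers of all checkers of stage $j$ show 0.

**Payoffs of informants.** An inactive informant earns 0. An active informant $i$ of type $\theta$ earns
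$$\begin{cases}1&\text{if }\hat t_i=\theta,\\ 1+f_i&\text{if }\hat t_i<\theta,\\ -\lambda^{\theta-d}&\text{if }\hat t_i>\theta.\end{cases}$$
Here $f_i\in[-1,1]$ is her *test*. For a selector or a coin,
$$f_i=\frac1{d+1}\sum_{i'\text{ a successor of }i}(2\hat t_{i'}-1).$$
For the checker $C_{j,v}$, with $\bar v=\min(v,1)$,
$$f_{C_{j,v}}=\mathbf 1[\hat t_{S_j}=d\text{ and }z_j\ne\bar v]-\mathbf 1[\hat t_{S_j}=v].$$

**Requirements.** A requirement $(g',c)$ is imposed by adding a *switch* player with payoff zero and a pair of rivals with demand $c$. Their bonus is $g'$ if the switch attends, and 0 otherwise. We impose the following requirements:

- for each informant $i$, $\ g'=\mathbf 1[i\text{ active}]\,(\hat t_i+1)/|T_i|$ and $c=\mathbb E[t_i+1]/|T_i|$;
- for each gate, $g'$ indicates that the gate is computed correctly, and $c=1$;
- for the output gate, $g'$ is its value, and $c=1$.

Neighborhood sizes are bounded by a function of $d$. The number $n$ of players is polynomial in the size of $V$ and does not depend on $\lambda$. For a sufficiently large integer $K=K(d)$, set
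$$\delta=\frac1{KJ^2},\qquad\lambda=\frac{\delta^9}{n}.$$

### 4.3 From a Prover to an Equilibrium

**Lemma 9** *If $V$ has value 1, the induced game has an exact BNE.*

**Proof** The rivals report in round 1. Stage $j$ occupies rounds $2j$ and $2j+1$. Let $z_j$ be the next move of a perfect prover, given the earlier stages that count according to the reports, or 0 if the prover has finished.

In round $2j$, the selector says whether her type equals $z_j$. In round $2j+1$, the coin and the checkers report their types. In that same round a selector who said no names one of her $d$ remaining types. Every action of a player who is due to speak is read as some answer. All other actions in these rounds are ignored.

After the last stage, the players enforce the following settlement. Registers show the reports, all informants are active, the bits $z_j$ are played, and all gates are correct. A switch attends exactly when both of its rivals reported mild, and the rivals follow the standard arrangement. An informant's cap is the maximum of her payoff and 0. This cap lies in $X_i$ because her partner can stay away.

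The circuit always accepts, so each $g'$ has mean $c$. By Lemma 7(b), no rival gains by deviating.

A truthful informant earns 1. Her cap is 1 after a true report, 0 after a higher report, and $1+f_i$ after a lower one. In stage $j$, she completes her report knowing only her type and the first $2j$ rounds. It therefore suffices to show that $f_i$ has nonpositive mean given this information and her own next action.

For a selector or a coin, the successors have not yet spoken, so the mean is zero. For $C_{j,v}$, the first term of the test vanishes if $z_j=\bar v$. It also vanishes if the selector said yes, because $z_j\ne d$. In the remaining case $v\ne z_j$, and the selector's type is uniform on the types other than $z_j$. Types $v$ and $d$ are then equally likely, so the mean is zero. □

### 4.4 From an Equilibrium to a Prover

Fix any $\lambda^2$-BNE. It may disclose information gradually and at random times. Let $\mathcal B$ be the event that, in the outcome, some informant is inactive, some register differs from the true type, some gate is wrong, or the output is 0.

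**Lemma 10** *For every informant $i$ and type $\theta$,*
$$\Pr(i\text{ active and }\hat t_i>\theta\mid t_i=\theta)\le3\lambda^{d-\theta}.\tag{4}$$
*Moreover, $\Pr(\mathcal B)=O(\delta^9)$.*

**Proof** An informant can secure 0 and never earns more than 2. This gives (4). The event in (4) is empty for $\theta=d$, so $i$ is active with $\hat t_i>t_i$ with probability at most $3\lambda$.

Consider $Y=(t_i+1)/|T_i|-g'$ for the requirement of $i$. We have $Y\ge-1$, and $\mathbb EY\le90\lambda$ by Lemma 7(a). Outside the event just bounded, $Y=0$ if $i$ is active with a true register, and $Y\ge1/(d+1)$ otherwise. So $i$ is active with a true register except with probability $O(\lambda)$.

Each remaining requirement fails with probability at most $90\lambda$. A union bound gives $\Pr(\mathcal B)=O(n\lambda)$. □

Let $f_i^*$ be the test of $i$ evaluated at the outcome, with registers replaced by true types. The next lemma says that a test can seldom have substantially positive mean while two types of its owner remain plausible.

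**Lemma 11** *Let $s<\theta$ be types of an informant $i$. Put*
$$\omega(h)=\min\{\pi_i(s\mid h),\pi_i(\theta\mid h)\},\qquad F(h)=\mathbb E[f_i^*\mid h,\ t_i=s].$$
*If $H$ is a finite set of histories, none a prefix of another, then*
$$\sum_{h\in H}\Pr(h)\,\omega(h)\,F(h)^+=O(\delta^9),$$
*where terms of weight zero are omitted.*

**Proof** Discard the histories with $F(h)\le0$. Let type $\theta$ deviate as follows. On reaching $h\in H$, she switches permanently to the strategy of $s$ with probability $\omega(h)/\pi_i(\theta\mid h)$. By Lemma 1(a), her gain multiplied by $p_i(\theta)$ is
$$\sum_{h\in H}\Pr(h)\,\omega(h)\Big(\mathbb E[u_i^\theta(o)\mid h,t_i=s]-\mathbb E[u_i^\theta(o)\mid h,t_i=\theta]\Big)\le\lambda^2.$$

When $t_i=\theta$, we have $u_i^\theta(o)\le1+\mathbf 1_{\mathcal B}$. When $t_i=s$, we have
$$u_i^\theta(o)\ge1+f_i^*-2\cdot\mathbf 1_{\mathcal B}-\lambda^{\theta-d}\,\mathbf 1[i\text{ active and }\hat t_i>\theta].$$

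In each error term, bound $\omega(h)$ by the posterior of the type being conditioned on, and sum over the disjoint histories. The terms with $\mathcal B$ contribute at most $3\Pr(\mathcal B)$. By (4) for type $s$, the last term contributes at most $3\lambda^{\theta-s}\le3\lambda$. The sum in the lemma is thus at most $\lambda^2+3\Pr(\mathcal B)+3\lambda$. □

For an informant $i$ with two types, let $\beta_i(h)=\mathbb E[2t_i-1\mid h]$. Call any informant *open* if at least two of her types have posterior at least $\delta/d$. We define three stopping times, each possibly infinite:

- $\kappa_i$ is the first round after which $i$ is not open;
- $\tau_i$, for an informant with two types, is the first round after which $|\beta_i|>\delta$;
- $\rho_j$ is the first round after which some type of $S_j$ has posterior below $\delta$.

All three are at least 1, and $\tau_i\le\kappa_i$.

**Lemma 12** *If $i'$ is a successor of $i$, then $\Pr(\tau_{i'}<\kappa_i)=O(\delta^2)$.*

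**Proof** For each successor $y$ of $i$, freeze its bias just before round $\kappa_i$:
$$\tilde\beta_y(\ell)=\beta_y\big(h^{\min(\ell,\kappa_i-1)}\big).$$
The increment in round $\ell$ is
$$\mathbf 1[\kappa_i>\ell]\,\big(\beta_y(h^\ell)-\beta_y(h^{\ell-1})\big).$$
Given $h^{\ell-1}$, the first factor depends only on the action of $i$. The second depends only on the action of $y$ and has mean zero. These actions are independent by Lemma 1(a). So, although $\kappa_i-1$ need not be a stopping time, the $\tilde\beta_y$ are mutually orthogonal martingales starting at zero.

Fix $L$ and let $Y=\sum_y\tilde\beta_y(L)$. Then $\mathbb EY=0$, $|Y|\le d+1$, and $\mathbb EY^2=\sum_y\mathbb E\tilde\beta_y(L)^2$.

Let $H$ consist of the earliest histories, of length at most $L$, at which $i$ is open and $\sum_y\beta_y>\delta^4$. At each of them some pair of types has $\omega\ge\delta/d$, and $F=\sum_y\beta_y/(d+1)$. Summing Lemma 11 over pairs of types shows that $H$ is reached with probability $O(\delta^4)$.

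If $Y>\delta^4$, then $H$ was reached. Thus $\mathbb E|Y|=2\,\mathbb EY^+=O(\delta^4)$, and so $\mathbb EY^2=O(\delta^4)$. The maximal inequality for martingales gives
$$\Pr(\tau_{i'}<\kappa_i,\ \tau_{i'}\le L)\le\Pr\Big(\max_{\ell\le L}|\tilde\beta_{i'}(\ell)|>\delta\Big)=O(\delta^2).$$
Let $L\to\infty$. □

The next lemma is the only place where the shortage of actions is used.

**Lemma 13** *For each stage $j$, with probability $1-O(\delta)$, the time $\rho_j$ is finite and $\rho_j<\tau_{R_j}\le\tau_y$ for every successor $y$ of $R_j$.*

**Proof** Write $S,R,\rho$ for $S_j,R_j,\rho_j$. The inequalities $\tau_R\le\tau_y$ follow from Lemma 12 and $\tau_R\le\kappa_R$.

By Lemma 1(b),
$$\Pr(\hat t_S=t_S)\le\liminf_{L\to\infty}\mathbb E\max_\theta\pi_S(\theta\mid h^L)\le1-\delta\Pr(\rho=\infty).$$
Lemma 10 now gives $\Pr(\rho=\infty)=O(\delta^8)$.

Consider a history $h^{\ell-1}$ on which $\rho\ge\ell$. The selector has been open so far, and all $d+1$ of her types have posterior at least $\delta$. Each type plays some action with probability at least $1/d$. Since there are only $d$ actions, two types share such an action. That action is played with probability at least $\delta/d$, and after it both types have posterior at least $\delta/d$. Hence
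$$\Pr(\kappa_S>\ell\mid h^{\ell-1})\ge\delta/d.$$

Given $h^{\ell-1}$, this event is independent of the event $\tau_R=\ell$. Summing over such histories and over $\ell$, and using Lemma 12,
$$\frac\delta d\,\Pr(\tau_R\le\rho,\ \tau_R<\infty)\le\Pr(\tau_R<\kappa_S)=O(\delta^2).\qquad\square$$

Choose $L$ so that $\Pr(\rho_j>L)=O(\delta)$ for every $j$. If $\rho_j\le L$, let $v_j$ be the least type of $S_j$ with posterior below $\delta$ after round $\rho_j$, and put $z_j^*=\min(v_j,1)$. Otherwise put $z_j^*=0$.

From here on, $r_j$ and $e_j$ are computed from the true types, while $z_j$ is read from the outcome. We show that $z_j^*$ is a binding commitment.

**Lemma 14** *For each stage $j$, $\Pr(e_j=1\text{ and }z_j\ne z_j^*)=O(\delta)$.*

**Proof** By Lemma 13, we may ignore the event that $\rho_j>L$, and the event that some checker of stage $j$ has $|\beta|>\delta$ after round $\rho_j$. The event that $v_j=d$ and $t_{S_j}=d$ has probability at most $\delta$.

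Fix $v<d$, and let $C=C_{j,v}$. Let $H$ be the set of remaining histories $h^{\rho_j}$ with $v_j=v$. On $H$, both types of $C$ have posterior at least $1/4$. Lemma 11 for $C$ therefore gives $\sum_{h\in H}\Pr(h)F(h)^+=O(\delta^9)$, where
$$F(h)=\Pr(t_{S_j}=d,\ z_j\ne\bar v\mid h,\ t_C=0)-\pi_{S_j}(v\mid h).$$

The subtracted term is below $\delta$. Also, $e_j=1$ implies $t_{S_j}=d$ and $t_C=0$. So the histories in $H$ contribute at most $\sum_{h\in H}\Pr(h)(F(h)^++\delta)=O(\delta)$. Sum over $v$. □

**Theorem 15** *For every $d\ge2$ there is a $k$ such that $\mathrm{BNE}(d,d+1,k)$ is PSPACE-hard.*

**Proof** Lemma 9 handles circuits of value 1. Suppose that $V$ has value at most $1/4$ and that a $\lambda^2$-BNE exists.

The circuit $V'$ ignores $z_j$ when $e_j=0$. By Lemmas 10 and 14, it accepts the transcript
$$W=(e_1,\dots,e_J,\ z_1^*,r_1,\ \dots,\ z_J^*,r_J)$$
with probability $1-O(J\delta)$.

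Let $W_j$ be the part of $W$ before $r_j$. Let $h_j$ be the history stopped at round $\min(L,\max_{j'\le j}\rho_{j'})$. Then $W_j$ is a function of $h_j$ and of the types of players other than $R_j$. By Lemma 1(a),
$$\mathbb E[2r_j-1\mid h_j,W_j]=\beta_{R_j}(h_j).$$

By Lemma 13, with probability $1-O(J\delta)$ we have $\rho_{j'}<\tau_{R_{j'}}\le\tau_{R_j}$ for all $j'\le j$. In that case $|\beta_{R_j}(h_j)|\le\delta$. Therefore
$$\mathbb E\,\big|\Pr(r_j=1\mid W_j)-\tfrac12\big|=O(J\delta).$$

Now consider a prover who is given $e_1,\dots,e_J$ and faces fresh fair coins. She draws each move from the conditional law of $z_j^*$ given the preceding entries of $W$, moving arbitrarily where that law is undefined. Replacing the coins one at a time shows that her transcript is within total variation distance $O(J^2\delta)$ of $W$.

She therefore makes $V'$ accept with probability $1-O(1/K)$. For large $K$ this exceeds $1/2$, contradicting Section 4.1.

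Multiplying payoffs by $\lambda^d$ puts them in $[-1,1]$. The resulting gap is $\epsilon=\lambda^{d+2}$, whose inverse is polynomial in the size of $V$. □

So with $d+1$ types there is no polynomial-time reduction to a problem in NP, even a randomized one, unless $\mathrm{AM}=\mathrm{PSPACE}$. The construction also shows, unconditionally, that the hypothesis of Theorem 4 is sharp.

**Corollary 16** *For every $d\ge2$, some game with $d$ actions and at most $d+1$ types per player has no $\epsilon$-BNE for small $\epsilon$, but has an exact BNE once each player receives a duplicate of an existing action.*

**Proof** Let $V$ accept when $z_1=r_1$ and $z_2=r_2$. Its value is $1/4$, so the induced game has no $\lambda^2$-BNE.

With $d+1$ actions, let everyone report in the first round. Use the settlement of Lemma 9, with each $z_j$ equal to the reported $r_j$. The circuit always accepts, and each test has nonpositive mean whatever its owner reports. As in Lemma 9, this is an exact BNE. □

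## 5. CONCLUSION

When no player has more types than actions, the game-CSP extends to repeated graphical games with private types by sampling type profiles. The existence problem is then prAM-complete, and it is tractable on trees. One additional type makes the problem PSPACE-hard, because an equilibrium must also schedule the disclosure of information.

Our hardness results use inverse-polynomial $\epsilon$, and we have not settled constant $\epsilon$ on bounded-degree graphs. We also have no matching upper bound for Theorem 15. The obstacle is that an equilibrium may spread disclosure over arbitrarily many rounds.

## 6. REFERENCES

[1] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[2] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior*, 70:34–43, 2010.

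[3] Y. Cai, C. Daskalakis, and S. M. Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. In *FOCS*, 2012.

[4] A. Drucker. A PCP characterization of AM. arXiv:1002.3664, 2010.

[5] R. Fadel and I. Segal. The communication cost of selfishness. *Journal of Economic Theory*, 144:1895–1920, 2009.

[6] F. Forges and A. Salomon. Bayesian repeated games and reputation. CESifo Working Paper 4700, 2014.

[7] M. Fürer, O. Goldreich, Y. Mansour, M. Sipser, and S. Zachos. On completeness and soundness in interactive proof systems. *Advances in Computing Research*, 5:429–442, 1989.

[8] J. Y. Halpern, R. Pass, and L. Seeman. The truth behind the myth of the folk theorem. arXiv:1312.1017, 2013.

[9] S. Hart. Nonzero-sum two-person repeated games with incomplete information. *Mathematics of Operations Research*, 10:117–153, 1985.

[10] S. Kakade, M. Kearns, J. Langford, and L. Ortiz. Correlated equilibria in graphical games. In *ACM Conference on Electronic Commerce*, 2003.

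[11] M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *UAI*, 2001.

[12] G. Koren. Two-person repeated games where players know their own payoffs. Working paper, 1992.

[13] M. L. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 39:55–66, 2005.

[14] J. Shalev. Nonzero-sum two-person repeated games with incomplete information and known-own payoffs. *Games and Economic Behavior*, 7:246–259, 1994.

[15] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39:869–877, 1992.

[16] V. Soni, S. Singh, and M. P. Wellman. Constraint satisfaction algorithms for graphical games. In *AAMAS*, 2007.
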